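# Size of multilayer networks for exact learning: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This article gives a short and complete proof of a theorem of Elisseeff and Paugam-Moisy on networks with one hidden layer and linear outputs. The inputs are in general position, and the transfer function is an $\mathcal H$-function: it is $C^1$, with finite limits and a rapidly decreasing derivative. To learn arbitrary targets on $N_P$ examples from $\mathbb R^{N_I}$ to $\mathbb R^{N_S}$, $\lceil N_PN_S/(N_I+N_S)\rceil$ hidden units are necessary and $2\lceil N_P/(N_I+N_S)\rceil N_S$ are sufficient. The proof studies a single hidden unit, and several outputs cost only a count of shared units. Under the same hypotheses, it also shows that $(N_S+1)\lceil N_P/(N_I+1)\rceil$ hidden units are sufficient.

## 1 RELATED WORKS

The theorem of Elisseeff and Paugam-Moisy [5] is a counterpart, for real outputs, of Baum's bound for dichotomies [2], and it continues Sontag's study of interpolation [11]. Their proof shows that the Jacobian of the whole network, which has $N_PN_S$ rows, is non-singular at some point. This takes one calculation for a single output and a new one for several outputs. Both are deferred to a report [6]. We have not had access to that report, so our comparisons refer to the sketch in [5].

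Later results have other hypotheses. Bubeck et al. [4] treat ReLU units, and Zhang et al. [12] analytic units. Madden and Thrampoulidis [9] treat generic data and units with biases whose transfer function is analytic at a point, and Madden [8] extends this to deep networks. For several outputs, [9] uses either one subnetwork per output or $N_P$ units. These results do not contain the theorem of [5], whose units have no bias and may be nowhere analytic.

We keep two ideas from [5]: the units are chosen one at a time, and a locally onto map is made onto by subtracting and rescaling (see also [4, 9, 12]). The two calculations are replaced by two observations. First, the subtracted units can be shared by all the outputs. Second, if no unit had full rank, a bounded function could be multiplied by an arbitrarily large factor. Classical tools are credited where they are used.

Section 2 fixes the notations, section 3 states and proves the theorem, and section 4 compares the proofs and derives a further bound.

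## 2 THE HIDDEN UNIT AS A FUNCTION OF ITS WEIGHTS

### 2.1 ARCHITECTURE AND NOTATIONS

As in [5], the network has $N_I$ inputs, $N_H$ hidden units with a $C^1$ transfer function $f$, $N_S$ linear outputs, and no biases. In the proofs we write
$$n=N_P,\qquad d=N_I,\qquad m=N_S .$$
The inputs $x_1,\dots,x_n\in\mathbb R^d$ are fixed, and the desired outputs are the rows of an $n\times m$ *target matrix* $\mathcal T$. On the learning set, a hidden unit with weights $w\in\mathbb R^d$ computes the vector
$$h(w)=\big(f(w\cdot x_1),\dots,f(w\cdot x_n)\big)^T\in\mathbb R^n .$$
With output weight matrix $W^2$, the network computes $[h(w_1),\dots,h(w_{N_H})]\,W^2$. Hence $\mathcal T$ can be learned exactly if and only if its columns lie in the span of $N_H$ vectors of the form $h(w)$.

### 2.2 THE SPACE $E(w)$ OF A HIDDEN UNIT

Let $E(w)\subset\mathbb R^n$ be the span of $h(w)$ and its $d$ partial derivatives. For $c\in\mathbb R^n$, put
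$$\varphi_c(w)=\sum_{p=1}^n c_p\,f(w\cdot x_p),\qquad J_w(c)=\big(\varphi_c(w),\nabla\varphi_c(w)\big)\in\mathbb R^{d+1}.$$
The linear map $J_w$ has kernel $E(w)^\perp$. Therefore, for every subspace $S\subset\mathbb R^n$,
$$\dim\big(S+E(w)\big)=\dim S+\dim J_w(S^\perp).\tag{1}$$

## 3 FUNDAMENTAL RESULT

### 3.1 PROPERTY OF THE SPACES $E(w)$

**Lemma 1** *If the spaces $E(w_1),\dots,E(w_k)$ and the vectors $h(z_1),\dots,h(z_r)$ together span $\mathbb R^n$, then every target with $m$ columns can be learned with $(m+1)k+r$ hidden units.*

*Proof.* The $C^1$ map
$$\Psi(u,\alpha,\beta)=\sum_{j=1}^k\big(h(w_j+u_j)-h(w_j)+\alpha_jh(w_j)\big)+\sum_{l=1}^r\beta_l\,h(z_l)$$
vanishes at the origin, where its differential is onto. By local inversion, its image contains a neighborhood of $0$. So each column of $\mathcal T$ is a multiple of a value of $\Psi$. The $k+r$ units $w_j$ and $z_l$ serve all the columns, and each column needs only $k$ units $w_j+u_j$ of its own. ∎

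### 3.2 DEFINITIONS AND THEOREM

**Definition 1** ([5]) *An $\mathcal H$-function is a $C^1$ function $f:\mathbb R\to\mathbb R$, with finite limits $f(\pm\infty)$, such that*
$$(\mathcal H)\qquad \lim_{y\to\pm\infty}\frac{f'(ay)}{f'(y)}=0\quad\text{whenever } |a|>1 .$$

Such a function is bounded. It is understood in $(\mathcal H)$ that $f'(y)\ne0$ for large $|y|$.

General position is not defined in [5]. We take the usual linear notion.

**Definition 2** *The inputs are in general position if any $N_I$ or fewer of them are linearly independent, and $x_p\neq\pm x_q$ for $p\ne q$.*

The second condition follows from the first when $N_I\ge2$. It cannot be dropped when $N_I=1$, since $f$ may be odd.

**Theorem 1** (Elisseeff and Paugam-Moisy) *Consider $N_P$ inputs in general position in $\mathbb R^{N_I}$, and networks with $N_S$ linear outputs whose hidden units compute a given $\mathcal H$-function. For exact learning of every target:*

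**Lower Bound** $\quad N_H=\left\lceil \dfrac{N_PN_S}{N_I+N_S}\right\rceil$ *hidden units are necessary. With fewer, the learnable targets form a set of measure zero.*

**Upper Bound** $\quad N_H=2\left\lceil \dfrac{N_P}{N_I+N_S}\right\rceil N_S$ *hidden units are sufficient.*

The lower bound is the standard count of parameters (see [9]). The output matrix is a $C^1$ function of $N_H(d+m)$ weights, with values in $\mathbb R^{nm}$. If $N_H(d+m)<nm$, the image of such a function has measure zero.

### 3.3 PROOF OF THE UPPER BOUND

Put $\varepsilon(y)=f(y)-f(+\infty)$ for $y>0$, and $\varepsilon(y)=f(y)-f(-\infty)$ for $y<0$. Since $f$ is strictly monotone near $\pm\infty$, $\varepsilon(y)\neq0$ for large $|y|$. We need the uniform convergence theorem for rapidly varying functions [3], and include its proof by the classical argument of Csiszár and Erdős.

**Lemma 2** *Let $\rho$ be $f'$ or $\varepsilon$. Then $\rho(ay)/\rho(y)\to0$ as $|y|\to\infty$, uniformly for $|a|$ in any compact subset of $(1,\infty)$.*

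*Proof.* For fixed $a$ this is $(\mathcal H)$, combined with l'Hôpital's rule if $\rho=\varepsilon$. For uniformity, let $|y_j|\to\infty$, $\theta_j\to1$, $|a|>1$ and $\eta>0$. Each $b\in(1,|a|)$ satisfies, for large $j$, both
$$|\rho(by_j)|\le\eta\,|\rho(y_j)|\qquad\text{and}\qquad|\rho(a\theta_jy_j)|\le|\rho(b\theta_jy_j)| .$$
The subsets $A_j$ and $A'_j$ of $(1,|a|)$ defined by these two inequalities therefore have measures tending to $|a|-1$. So $A_j$ meets $\theta_jA'_j$ for large $j$, which gives $|\rho(a\theta_jy_j)|\le\eta\,|\rho(y_j)|$. ∎

Call $v\in\mathbb R^d$ *regular* if the numbers $|v\cdot x_p|$ are distinct and non-zero. This excludes only finitely many hyperplanes. Until section 3.3.3, when $d\ge2$, we assume:

$(*)$ *no input is parallel to the sum or the difference of two other inputs.*

This follows from general position when $d\ge3$, and it holds for almost all inputs when $d=2$.

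#### 3.3.1 Case of one hidden unit

**Lemma 3** *Let $d\ge2$ and assume $(*)$. For every subspace $V\subset\mathbb R^n$ of dimension at least $d+1$, there is a $w$ such that $J_w(V)=\mathbb R^{d+1}$.*

*Proof.* **Step 1: a half-line.** We choose $u,v\in\mathbb R^d$, with the $|v\cdot x_p|$ distinct, such that the linear form
$$\ell(c)=\lim_{t\to+\infty}\varphi_c(u+tv),\qquad c\in V,$$
is non-zero, and every $c\in\ker\ell$ has $c_p=0$ whenever $v\cdot x_p=0$.

If $u=0$ and some regular $v$ give $\ell\ne0$, we take them. Otherwise, pick $p$ such that $c_p\ne0$ for some $c\in V$. By $(*)$ there is a $v\perp x_p$ for which the $|v\cdot x_q|$ are distinct. Take $u$ with $f(u\cdot x_p)\ne f(+\infty)$. For small $\eta>0$ the vector $v+\eta x_p$ is regular, so the limit along its ray vanishes on $V$. That limit differs from $\ell$ only in its $p^{th}$ term. Thus $\ell(c)=c_p\big(f(u\cdot x_p)-f(+\infty)\big)$, which has both properties.

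**Step 2: leading terms.** Number the inputs by increasing $|v\cdot x_p|$. Since $\dim\ker\ell\ge d$, Gaussian elimination gives $c^1,\dots,c^d\in\ker\ell$ whose first non-zero coordinates equal $1$ and occur at distinct indices $p_1,\dots,p_d$. Take also $c^0\in V$ with $\ell(c^0)\neq0$, and write $\varphi_i=\varphi_{c^i}$.

Fix $\delta>0$ so small that moving $v$ by at most $2\delta$ preserves the strict order of the $|v\cdot x_p|$ and the signs of the non-zero $v\cdot x_p$. Let $B_t$ be the closed ball with center $a_t=u+tv$ and radius $\delta t$. For large $t$ and $1\le i\le d$, the relation $\ell(c^i)=0$ gives $\varphi_i(w)=\sum_pc^i_p\,\varepsilon(w\cdot x_p)$ on $B_t$. By Lemma 2 the first term dominates, here and in the gradient. Uniformly on $B_t$, as $t\to\infty$,
$$\varphi_i(w)=\varepsilon(w\cdot x_{p_i})\big(1+o(1)\big),\qquad \nabla\varphi_i(w)=f'(w\cdot x_{p_i})\big(x_{p_i}+o(1)\big).\tag{2}$$
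The $x_{p_i}$ form a basis of $\mathbb R^d$, so $\nabla\varphi_1,\dots,\nabla\varphi_d$ are independent on $B_t$ for large $t$.

**Step 3: a flow.** Wherever these gradients are independent, the equations $\nabla\varphi_i\cdot\xi=\varphi_i$, $1\le i\le d$, define a continuous vector field $\xi$. Suppose that $J_w(V)$ is never $\mathbb R^{d+1}$. At such points it is then spanned by $J_w(c^1),\dots,J_w(c^d)$, so $\nabla\varphi_c\cdot\xi=\varphi_c$ for all $c\in V$. Along any integral curve of $\xi$, therefore,
$$\varphi_c(w(s))=e^s\,\varphi_c(w(0))\qquad\text{for all }c\in V.\tag{3}$$

By Peano's theorem, an integral curve starts at $a_t$ and can be continued as long as it stays in $B_t$. But $\varphi_0$ is bounded, and $\varphi_0(a_t)\to\ell(c^0)\ne0$. By (3), for large $t$ the curve must reach a point $b_t\in\partial B_t$ within a time $K$ independent of $t$. Hence
$$1\le\varphi_i(b_t)/\varphi_i(a_t)\le e^K\qquad(1\le i\le d).$$

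Along a subsequence, $b_t/t\to v'$ with $|v'-v|=\delta$. Since the $x_{p_i}$ form a basis, for some $i$ the positive number $(v'\cdot x_{p_i})/(v\cdot x_{p_i})$ differs from $1$. By (2) and Lemma 2, $|\varphi_i(b_t)/\varphi_i(a_t)|$ then tends to $0$ or to $\infty$. This is a contradiction. ∎

#### 3.3.2 Case of the whole network

Starting from $S=\{0\}$, apply Lemma 3 to $V=S^\perp$, replace $S$ by $S+E(w)$, and repeat. By (1), whenever $d\ge2$ and $k(d+1)\le n$, we obtain $w_1,\dots,w_k$ with
$$\dim\big(E(w_1)+\dots+E(w_k)\big)=k(d+1).\tag{4}$$

Moreover, the vectors $h(z)$ span $\mathbb R^n$, for every $d$ (a classical fact for sigmoids, see [7, 11]). Indeed, let $c\ne0$, let $v$ be regular, and let $p$ minimize $|v\cdot x_p|$ subject to $c_p\neq0$. By $(\mathcal H)$, $\nabla\varphi_c(tv)=f'(tv\cdot x_p)(c_px_p+o(1))$ is non-zero for large $t$. So $c$ is not orthogonal to all the $h(z)$.

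Now put $k=\lceil n/(d+m)\rceil$. We may assume $n=k(d+m)$, because adding generic inputs preserves general position, and also $(*)$ if it holds.

If $d\le m$, then $n\le 2km$, and $n$ units whose vectors span $\mathbb R^n$ are enough. Otherwise $d\geq2$, and we complete the space (4) to $\mathbb R^n$ with $r=n-k(d+1)=(m-1)k$ vectors $h(z_l)$. By Lemma 1, every target is learned with
$$(m+1)k+(m-1)k=2km$$
hidden units. This proves Theorem 1, except for planar inputs which violate $(*)$.

#### 3.3.3 Case of exceptional inputs in the plane

This case concerns a set of inputs of measure zero, and a reader who counts $(*)$ as part of general position can skip it. Let $d=2$. We prove (4) without $(*)$, by induction on $k$, running the same flow backwards. We may take $n=3k$, since further inputs cannot lower the dimension.

**A direction $v$ for which exactly two inputs minimize $|v\cdot x_p|$.** The argument is modeled on Kelly's proof of the Sylvester–Gallai theorem [1]. Call two distinct vectors $x,y$ among the $\pm x_p$ a *tie* if $v\cdot x=v\cdot y=\min_p|v\cdot x_p|>0$ for some $v$. Ties exist, because the minimizer changes as $v$ turns. Take a tie of smallest angle. Every input $\alpha x+\beta y$ then satisfies $|\alpha+\beta|\ge1$.

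For $s>0$, define $v_s$ by $v_s\cdot x=s$ and $v_s\cdot y=-1$. If $\alpha\beta<0$, then $|s\alpha-\beta|>\min(s,1)$. So, up to sign, all the minimizers for $v_s$ lie in the angle between $x$ and $y$. The minimizer is $x$ for small $s$ and $y$ for large $s$, so some $v_s$ has at least two. If it had three, two of them would lie in this angle on the same side of $v_s^\perp$, and would form a tie of smaller angle. We take $v=v_s$ and number its two minimizers $x_1,x_2$.

**The induction step.** The case $k=0$ is empty. Choose $w_1,\dots,w_{k-1}$ by induction for the inputs $x_4,\dots,x_n$, and let $V=\big(\sum_{j<k}E(w_j)\big)^\perp\subset\mathbb R^n$. Then $c\mapsto(c_1,c_2,c_3)$ is a bijection from $V$ onto $\mathbb R^3$. Let $\varphi_1,\varphi_2,\varphi_3$ correspond to the unit vectors. By (1) we need a $w$ with $J_w(V)=\mathbb R^3$. Suppose there is none.

The proof of Lemma 3 used $(*)$ only in the second alternative of Step 1. So we are in that alternative: the limits along all regular rays vanish on $V$. Hence $\varphi_c(w)=\sum_pc_p\,\varepsilon(w\cdot x_p)$ for $c\in V$ and $w\ne0$ in a narrow closed sector $C$ around $v$. By Lemma 2, as $|w|\to\infty$ in $C$:

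- the estimates (2) hold for $i=1,2$, with $p_i=i$;
- $\varphi_3/\varphi_1\to0$;
- $|\varphi_1/\varphi_2|$ tends to $0$ on one edge of $C$ and to $\infty$ on the other.

Take $R$ so large that on $C_R=C\cap\{|w|\ge R\}$ the functions $\varphi_1,\varphi_2$ do not vanish and have independent gradients, and $|\varphi_1/\varphi_2|\notin[\frac12,2]$ on the two edges. Let $\mu>0$ be the minimum of $|\varphi_1|$ on the arc $C\cap\{|w|=R\}$. The set
$$\Omega=\{w\in C_R:\ \tfrac12<|\varphi_1/\varphi_2|<2,\ \ |\varphi_1|<\mu\}$$
avoids $\partial C_R$, so it is open. It meets every distant arc of $C$, by the intermediate value theorem.

Define $\xi$ as in Step 3, and follow a maximal integral curve of $-\xi$ from any point of $\Omega$. By (3), the curve never meets $\partial C_R$ and stays in $\Omega$. It is unbounded: otherwise it would exist for all time, and $\varphi_1$ would tend to $0$ in a compact subset of $C_R$. The ratio $\varphi_3/\varphi_1$ is constant on the curve and tends to $0$ at infinity, so it is zero. Thus $\varphi_3=0$ on $\Omega$.

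Finally we isolate one term, in the way usual for ridge functions [10]. Differentiate $\varphi_3$, in the sense of distributions, once in the direction orthogonal to each of $x_4,\dots,x_n$. This gives $f^{(n-3)}=0$ on the open set $\{w\cdot x_3: w\in\Omega\}$. That set contains a half-line, since $\Omega$ contains an unbounded curve. On this half-line $f$ is a bounded polynomial, hence a constant, contrary to $(\mathcal H)$.

So (4) holds, and section 3.3.2 completes the proof of Theorem 1. ∎

## 4 DISCUSSION

In [5], raising the denominator from $N_I+1$ to $N_I+N_S$ requires a second proof, on a Jacobian built from Hadamard and Kronecker products. Here that Jacobian never appears. The rank statement (4) does not involve the outputs, and the denominator comes from the identity $k(d+1)+k(m-1)=k(d+m)$.

The rank statement itself needs no determinant or projection to be computed. Hypothesis $(\mathcal H)$ reduces each gradient to one input vector, general position makes $d$ of these independent, and the boundedness of $f$ supplies the last dimension.

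Sharing units also gives a bound which is not in [5].

**Corollary 1** *Under the hypotheses of Theorem 1, $(N_S+1)\lceil N_P/(N_I+1)\rceil$ hidden units are sufficient.*

*Proof.* For $d=1$ this number is at least $n$. For $d\ge2$, put $k=\lceil n/(d+1)\rceil$ and add generic inputs until $n=k(d+1)$. Then apply (4) and Lemma 1 with $r=0$. ∎

Rounding aside, the ratio of this bound to the lower bound is
$$\Big(1+\frac1{N_S}\Big)\Big(1+\frac{N_S-1}{N_I+1}\Big),$$
which is less than $2$ when $1<N_S<N_I$. For example, take $N_I=99$, $N_S=10$ and $N_P=10900$. Theorem 1 places the required size between $1000$ and $2000$, and Corollary 1 lowers the second figure to $1199$.

The upper bound proved here is the one stated in Theorem 1 of [5]. The conclusion of [5] rounds it differently, as $2\lceil N_PN_S/(N_I+N_S)\rceil$. The two agree when $N_I+N_S$ divides $N_P$, but the second cannot hold for all sizes. For $N_P=N_S=3$ and $N_I=6$ it allows two hidden units, which cannot produce a target of rank three.

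## 5 CONCLUSION

We have proved both bounds of Elisseeff and Paugam-Moisy for every $\mathcal H$-function and all inputs in general position, from a lemma on one hidden unit and a count of shared units. Under the same hypotheses, Corollary 1 shows that their lower bound is asymptotically attained when $N_S$, $N_I/N_S$ and $N_P/N_I$ all tend to infinity. Like the original, the proof establishes existence only: it gives neither a learning algorithm nor a bound on the size of the weights.

## References

[1] M. Aigner and G. M. Ziegler. *Proofs from THE BOOK*. Springer, 1998.

[2] E. B. Baum. On the capabilities of multilayer perceptrons. *J. of Complexity*, 4:193–215, 1988.

[3] N. H. Bingham, C. M. Goldie, and J. L. Teugels. *Regular Variation*, sections 1.2 and 2.4. Cambridge University Press, 1987.

[4] S. Bubeck, R. Eldan, Y. T. Lee, and D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. In *Advances in Neural Information Processing Systems 33*, 2020.

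[5] A. Elisseeff and H. Paugam-Moisy. Size of multilayer networks for exact learning: analytic approach. In *Advances in Neural Information Processing Systems 9*, pages 162–168, 1996.

[6] A. Elisseeff and H. Paugam-Moisy. Size of multilayer networks for exact learning: analytic approach. Rapport de recherche 96-16, LIP, July 1996.

[7] S.-C. Huang and Y.-F. Huang. Bounds on the number of hidden neurons in multilayer perceptrons. *IEEE Trans. Neural Networks*, 2:47–55, 1991.

[8] L. Madden. Interpolation with deep neural networks with non-polynomial activations: necessary and sufficient numbers of neurons. arXiv:2405.13738, 2024.

[9] L. Madden and C. Thrampoulidis. Memory capacity of two layer neural networks with smooth activations. arXiv:2308.02001, 2023.

[10] A. Pinkus. *Ridge Functions*. Cambridge University Press, 2015.

[11] E. D. Sontag. Feedforward nets for interpolation and classification. *J. Comp. Syst. Sci.*, 45:20–48, 1992.

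[12] J. Zhang, Y. Zhang, M. Hong, R. Sun, and Z.-Q. Luo. When expressivity meets trainability: fewer than $n$ neurons can work. In *Advances in Neural Information Processing Systems 34*, 2021.
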